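# An exact law for the synchronization of finite networks of quadratic integrate-and-fire neurons by weak inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing-rate equations of Montbrió, Pazó and Roxin describe an infinite network of quadratic integrate-and-fire neurons exactly. According to them, no bounded stimulus can make a finite fraction of the neurons fire at one instant. Here we determine when a network of $N$ neurons can do so. We take the currents to be the quantiles of a Lorentzian, a Gaussian or a similar analytic density, and start from a deterministic asynchronous state. Suppose that the net input, meaning the stimulus plus the change in recurrent current, is vanishingly weak. Then the largest fraction of neurons that can fire together at time $\theta N$ tends to $\int\min\{\theta,p(\nu)\}\,d\nu$, where $p$ is the density of single-neuron rates. For uncoupled neurons the net input is the stimulus. For any coupling with a positive synaptic time constant, the optimum is approached by bounded stimuli that are weak except on a final interval of length independent of $N$. For Lorentzian or Gaussian currents, stimuli that are weak at all times can move the coupled network a fixed distance from its steady state by time $\theta N$, for every $\theta>0$. Finally, no choice of currents or initial voltages delays the synchronization of neurons in a given range of rates, by a weak net input, beyond a time of order $N$.

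---

Exact mean-field models have become a standard tool for studying populations of spiking neurons. Montbrió, Pazó and Roxin [1] reduced an infinite network of quadratic integrate-and-fire (QIF) neurons with Lorentzian currents to two firing-rate equations (FREs), which are closely related to the Ott–Antonsen theory [2,3]. The reduction holds for every stimulus and for all time. Its authors tested it on $10^4$ neurons whose currents were the quantiles of the Lorentzian. This raises the question of how much of the exactness survives at finite $N$.

Finite-size effects in these networks have mainly been treated as fluctuations, through expansions in $1/N$ [4] or as shot noise [5,6]. General mean-field estimates reach times of order $\log N$ [7], and powers of $N$ near some stable states of particle systems [8]. These results do not say what the worst stimulus can achieve. In the opposite direction, finite ensembles of distinct theta neurons can be controlled by a common input [9]. Controllability alone does not give the time needed by a weak input when $N$ is large.

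Here we compute the largest synchronous volley that a weak input can evoke at time $\theta N$. The FREs predict no volley, whereas the answer is an explicit positive function of $\theta$.

The proofs use the classical linearization of the QIF neuron to a Schrödinger equation [10]. The upper bound combines Sturm's oscillation theory with an estimate of Wegner type [11]. The matching input comes from Krein's solution of the inverse spectral problem [12,13], with weights of Bernstein–Szegő type. Inverse scattering is used in a similar way to design pulses in magnetic resonance [14]. The main difficulty is that our input must change single neurons by a large amount while its amplitude tends to zero. We handle this by taking a two-scale limit [15] of Krein's equation.

## I. MODEL DESCRIPTION

The network of Ref. [1], with exponential synapses, is

$$\dot V_j=V_j^2+\eta_j+Js+I(t),\qquad \tau\dot s=-s+\frac1N\sum_{j,m}\delta(t-t_j^m).\tag{1}$$

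Neuron $j$ spikes at the times $t_j^m$ when $V_j$ reaches $+\infty$, and restarts from $-\infty$. We fix $J\in\mathbb R$ and $\tau>0$. The density of currents $g$ is positive and real analytic, with $\int|\eta|^{1/2}g\,d\eta<\infty$.

For a Lorentzian $g$ with center $\bar\eta$ and half-width $\Delta$, the FREs of the infinite network are [1,16]

$$\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+\bar\eta+Js+I-\pi^2r^2,\qquad\tau\dot s=r-s.\tag{2}$$

### A. The finite network in its asynchronous state

Fix a steady rate, that is, a solution of $r_0=\pi^{-1}\int(\eta+Jr_0)_+^{1/2}g\,d\eta$. From now on we absorb $Jr_0$ into the currents and shift $g$ accordingly. Then

$$\dot V_j=V_j^2+\eta_j+f(t),\qquad f=I+J(s-r_0).\tag{3}$$

We call $f$ the *net input*. Any prescribed $f$ can be realized: solve (3), compute $s$, and apply $I=f-J(s-r_0)$.

When $f=0$, a neuron with $\eta=k^2>0$ fires at rate $\nu=k/\pi$. These rates have density

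$$p(\nu)=2\pi^2\nu\,g(\pi^2\nu^2),\qquad \int_0^\infty\nu p\,d\nu=r_0 .$$

Since $p$ is analytic and nonconstant, its level sets in $(0,\infty)$ are discrete.

Let $G$ be the distribution function of $g$. Except in Theorem 3, we study the network

$$G(\eta_j)=\frac{j}{N+1},\qquad s(0)=r_0,\qquad V_j(0)=\begin{cases}\sqrt{\eta_j}\tan(\sqrt N\,\eta_j),&\eta_j>0,\\-\sqrt{-\eta_j},&\eta_j\le0.\end{cases}\tag{4}$$

Quiescent neurons start at rest, and the phases of the firing neurons are spread evenly. We write $k_j=\sqrt{\eta_j}$ for the firing neurons.

### B. Two elementary estimates

For $\kappa>0$, the substitution $V=-\kappa\cot\varphi$ gives

$$\dot\varphi=\kappa\cos^2\varphi+\kappa^{-1}(\eta+f)\sin^2\varphi .$$

If $\eta=\kappa^2$, we call $\varphi$ the *phase* of the neuron. Its number $n$ of spikes in an interval of length $t$ then satisfies

$$\Big|n-\frac{\kappa t}{\pi}\Big|\le1+\frac1{\pi\kappa}\int|f| .\tag{5}$$

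The upper bound on $n$ also holds for every $\eta\le\kappa^2$.

Let $f_*=\sup|f|$. By (5), a neuron fires at most $C(1+|\eta|^{1/2}+f_*^{1/2})$ times in a unit interval. The sum of a nonnegative monotone function over the quantiles is at most $N+1$ times its integral against $g$. Hence $s\le C(1+f_*^{1/2})$. Together with (3), this shows that a bound on $I$ gives bounds on $f$ and $s$, uniformly in $N$ and $t$. It also shows that, for small $\kappa$ and large $N$, the neurons outside

$$D_\kappa=\{\kappa^2\le|\eta|\le\kappa^{-2}\}$$

contribute arbitrarily little to $s$.

For the second estimate, let $\eta$ be complex and write $V=-\dot\psi/\psi$. Then $\ddot\psi+(\eta+f)\psi=0$, and

$$\frac{d}{dt}\big(|\psi|^2\operatorname{Im}V\big)=|\psi|^2\operatorname{Im}\eta .\tag{6}$$

For bounded $f$ we have $\int_{t-1}^t|\psi|^2\ge c\,(|\psi(t)|^2+|\dot\psi(t)|^2)$. If $\operatorname{Im}\eta>0$ and $\operatorname{Im}V(0)\ge0$, it follows that $\operatorname{Im}V\ge c\,(1+|V|^2)$ for $t\ge1$. Therefore

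$$|V(t)|\le C(\eta,f_*),\qquad t\ge1.\tag{7}$$

Both estimates apply to the infinite Lorentzian network, where $v+i\pi r$ solves (3) with a complex current. Its rate $r$ therefore stays bounded under bounded stimuli.

## II. RESULTS

### A. The largest volley

Let $B_\varepsilon(T)$ be the fraction of the $N$ neurons that spike in $(T-\varepsilon,T+\varepsilon]$. For bounded stimuli the FREs predict $B_\varepsilon=O(\varepsilon)$ at all times. Define

$$\boxed{\;\Phi(\theta)=\int_0^\infty\min\{\theta,p(\nu)\}\,d\nu\;}$$

**Theorem 1.** *Consider the network (1), (4). Fix $\theta>0$ and put $T=\theta N$.*

*(i) For all $I_0,\delta>0$ there is $\varepsilon>0$ such that, for all large $N$, every stimulus with $|I|\le I_0$ and $\int_0^T|f|\,dt\le\varepsilon T$ gives*
$$B_\varepsilon(T)\le\Phi(\theta)+\delta .$$

*(ii) For every $\varepsilon\in(0,1)$ there is $L$ such that, for all large $N$, some stimulus gives $|f|\le\varepsilon$ at all times, $|s-r_0|\le\varepsilon$ on $[0,T-L]$, and*
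$$B_\varepsilon(T)\ge\Phi(\theta)-\varepsilon .$$
*It satisfies $|I|\le(1+|J|)\varepsilon$ on $[0,T-L]$ and $|I|\le\varepsilon+C|J|$ afterwards, with $C$ independent of $\varepsilon$ and $N$.*

In particular, for $J=0$,

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \sup_{|I|\le\varepsilon}B_\varepsilon(\theta N)=\Phi(\theta),$$

and the same holds with $\liminf$.

The law says that a band of rates $d\nu$ can supply $T\,d\nu$ neurons to a volley, until its $Np\,d\nu$ neurons are exhausted. It is a nonlinear counterpart of the density condition for interpolation by band-limited functions [17].

Synchronizing essentially all firing neurons thus takes a time $N\max p$, to leading order. In the high-activity state of Fig. 2 of Ref. [1] ($J=15$, $\bar\eta=-5$, $\Delta=1$), this time is about $6.5N$, and the volley contains about $97\%$ of the network. For small $\theta$ the Lorentzian tail gives $\Phi(\theta)\sim\frac3{2\pi}(2\Delta)^{1/3}\theta^{2/3}$.

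If $J\ne0$, the stimulus in (ii) need not be weak on the final interval, where it compensates for the recurrent current. A stimulus that is weak throughout is already enough to defeat the FREs.

**Theorem 2.** *Consider the network (1), (4) with $g$ Lorentzian or Gaussian. For every $\theta>0$ there is $c>0$ with the following property. For every $\varepsilon>0$ and all large $N$, some stimulus with $|I|\le\varepsilon$ gives*
$$\sup_{t\le\theta N}|s(t)-r_0|\ge c .$$

At a linearly stable steady state, the FREs instead give $s-r_0=O(\varepsilon)$ for all time.

A different choice of currents cannot improve the order of the time scale.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Take any $N$ neurons (3), with arbitrary currents and initial voltages. There are a net input with $|f|\le\varepsilon$ and a time $T\le C_\varepsilon N$ such that all but a fraction $\varepsilon$ of the neurons with rates in $[\varepsilon,1/\varepsilon]$ spike in $(T-\varepsilon,T+\varepsilon]$.*

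The rest of this section proves Theorem 1, with one limit computed in Appendix A. Theorems 2 and 3 are proved in Appendices B and C.

### B. Counting the neurons that can join a volley

We prove Theorem 1(i). By Sec. I B, $f$ is bounded in terms of $I_0$.

Write $V=-\cot\pi\Theta$ with $\Theta$ continuous. Spikes occur when $\Theta$ crosses an integer, always upwards. Moreover, $\Theta(t)$ increases with $\eta$ and with $\Theta(0)$.

Fix a small $\kappa$ and use the formula in (4) to define $\Theta(\eta,0)$ on both components of $D_\kappa$. For large $N$ this function is increasing on each component, with total variation $O(\sqrt N)$.

Put $t_\pm=T\pm\varepsilon$. The number $n(\eta)$ of spikes in $(t_-,t_+]$ is the sum of the indicator functions of the sets

$$\{\eta:\ \Theta(\eta,t_-)<m\le\Theta(\eta,t_+)\},\qquad m\in\mathbb Z .$$

By monotonicity these sets are intervals in each component. An interval of $g$-mass $\mu$ contains at most $(N+1)\mu+1$ quantiles. For $A=[\eta',\eta'']\subset D_\kappa$ we therefore have

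$$\sum_{\eta_j\in A}n(\eta_j)\le(N+1)\int_Ang\,d\eta+\Theta(\eta'',t_+)-\Theta(\eta',t_-)+1 .\tag{8}$$

We claim that, uniformly over the stimuli,

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\int_{D_\kappa}n\,d\eta=0 .\tag{9}$$

Suppose first that $V(\eta,0)$ is a Herglotz function, that is, an analytic self-map of the upper half-plane, and that it is real and meromorphic near $A$. By (6), $V(\cdot,t)$ has the same properties. The neurons that spike at time $t$ are its poles $\eta_m(t)$, near which $V\simeq\rho_m/(\eta_m-\eta)$. Equation (3) gives $\dot\eta_m=-\rho_m$. The Herglotz representation and (7) give

$$\sum_m\frac{\rho_m}{1+\eta_m^2}\le\operatorname{Im}V(i,t)\le C .$$

The integral $\int_An\,d\eta$ is the total length swept in $A$ by the poles, so it is at most $C\varepsilon$. This settles the negative component of $D_\kappa$, where $V(\eta,0)=i\sqrt\eta$.

For the positive component, fix $\gamma\in(0,1)$. Divide it into intervals $A$, with midpoints $k_*^2$, so short that $\Theta(\eta,0)$ lies between the lifts $\Theta^\pm(\eta,0)$ of the Herglotz functions $k_*\tan(\sqrt N\eta\pm\gamma)$. This division does not depend on $N$. By monotonicity,

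$$n\le n^++d,\qquad d=\lfloor\Theta^+(t_-)\rfloor-\lfloor\Theta^-(t_-)\rfloor\in\{0,1\},$$

where $n^+$ is the spike count of $\Theta^+$. We already know that $\int_An^+\le C\varepsilon$.

Let $V_b(\eta)$ be the initial voltage of the trajectory that spikes at $t_-$. By (6), $-V_b$ is a real meromorphic Herglotz function. Hence

$$Y(\eta)=e^{2i\sqrt N\eta}\,\frac{k_*-iV_b(\eta)}{k_*+iV_b(\eta)}$$

is analytic in the upper half-plane, has modulus one on the real axis, and obeys $|Y|\le e^{-2\sqrt N\operatorname{Im}\eta}$. If $d=1$, then $V_b$ lies between the two initial data, so $|\arg Y|\le2\gamma$.

Give $\eta$ the Lorentzian law with center $k_*^2$ and half-width $|A|$. For $\ell\ge1$ the mean of $Y^\ell$ is $Y(k_*^2+i|A|)^\ell$, which tends to zero. Thus $Y$ becomes uniform on the circle. This Lorentzian density exceeds $1/(4|A|)$ on $A$, so $\int_Ad\,d\eta\le3\gamma|A|+o(1)$. Summing over $A$, and letting $\varepsilon\to0$ and then $\gamma\to0$, proves (9).

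Now take any fixed partition of the positive component, with endpoints of rates $\nu_i$. By (5), the difference of lifts in (8) is at most

$$T(\nu_{i+1}-\nu_i)+C\varepsilon T+O(\sqrt N).$$

On the negative component it is at most $\kappa T+C\varepsilon T+O(1)$. An interval also cannot contribute more neurons than it contains. Consequently

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\ \sup B_\varepsilon(T)\le\sum_i\min\Big\{\theta(\nu_{i+1}-\nu_i),\int_{\nu_i}^{\nu_{i+1}}p\Big\}+\theta\kappa+\int_{\mathbb R\setminus D_\kappa}g .$$

Refining the partition and letting $\kappa\to0$ gives $\Phi(\theta)$. ∎

### C. Inputs that prescribe the Lorentzian half-width

We recall Krein's construction [12,13], with proofs. For $0\le x\le\infty$, let $P_x$ be the orthogonal projection of $L^2(\mathbb R,dk)$ onto the functions $\int_0^xc(y)e^{2iky}dy$. We call the support in $y$ the *spectrum* of such a function.

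Let $w(k)$ be smooth, even and positive, with $h=w-1$ rapidly decreasing. Define

$$F_x-1\in\operatorname{Ran}P_x,\qquad P_x(wF_x-1)=0,\qquad \hat F_x=F_x+2P_x(F_xP_\infty h).\tag{10}$$

There is a unique solution because $P_xwP_x\ge\min w$ on the range of $P_x$.

Write $h=\int H(y)e^{2iky}dy$, so that $H$ is real, even and smooth. Write also $F_x=1+\int_0^xc_x(y)e^{2iky}dy$. Then

$$c_x(y)+\int_0^xH(y-z)c_x(z)\,dz=-H(y),\qquad0\le y\le x.\tag{11}$$

The solution is real and smooth in $(x,y)$. Put $a(x)=c_x(x)$. Differentiating (11) in $x$ and comparing with its reflection $y\mapsto x-y$ gives $\partial_xc_x(y)=a\,c_x(x-y)$.

The kernel of $\hat F_x$ is

$$\hat c_x(y)=c_x(y)+2H(y)+2\int_0^yH(y-z)c_x(z)\,dz .$$

By (11) it satisfies $\hat c_x(x)=-a$ and $\partial_x\hat c_x(y)=-a\,\hat c_x(x-y)$. Therefore $F_x$ and $i\hat F_x$ both solve $\partial_xF=ae^{2ikx}\bar F$. Equation (11) at $y=x$ now yields

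$$a=-\frac1\pi\int hF_xe^{-2ikx}dk,\qquad a'=-\frac1\pi\int h\big(a\bar F_x-2ikF_xe^{-2ikx}\big)dk .\tag{12}$$

Let $U_x(k)$ be the real-linear map of $\mathbb C$ that sends $1$ to $F_x$ and $i$ to $i\hat F_x$. Its generator is traceless, so

$$\det U_x=\operatorname{Re}(\bar F_x\hat F_x)=1 .$$

The functions $E(x)=e^{-ikx}U_xE(0)$ solve $E'=-ikE+a\bar E$. Eliminating $\operatorname{Re}E$ shows that $\psi=-\operatorname{Im}E$ satisfies $\psi'=k\operatorname{Re}E-a\psi$ and $\psi''+(k^2+a'-a^2)\psi=0$.

We read $x=T-t$ as the time remaining before $T$, and apply

$$f(t)=a'(T-t)-a(T-t)^2\quad(t\le T),\qquad f(t)=0\quad(t>T).\tag{13}$$

The solutions of (3) with $\eta=k^2$ are then $V=\psi'/\psi=-k\cot(\arg E)-a$. Normalizing $e^{ikT}E(T)=e^{i\alpha}$, we obtain

$$E(x)=e^{-ikx}U_xU_T^{-1}e^{i\alpha}.\tag{14}$$

At $x=0$, inverting the $2\times2$ matrix $U_T$ gives

$$V(T)=\frac{k}{|F_T|^2}\cot(\arg F_T-\alpha)-k\operatorname{Im}\frac{\hat F_T}{F_T}-a(0).\tag{15}$$

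A uniform initial phase thus produces a Lorentzian voltage of half-width $k/|F_T|^2$. For our weights this half-width will be close to $kw(k)$.

### D. Half-widths that oscillate from one neuron to the next

We choose $w$ with local average one, but with narrow peaks at selected neurons. The infinite network responds only to the average, whereas the finite network samples the peaks.

Fix an integer $b\ge1$. Put $\omega=e^{2\pi i/b}$ and

$$\zeta_N(k)=\exp\!\big[2\pi i(N+1)G(k^2)/b\big],\qquad\text{so that }\ \zeta_N(k_j)=\omega^j .$$

Let $Q(k,\zeta)$ be a polynomial in $\zeta$, with coefficients smooth in $k>0$, such that:

- $Q(k,0)=1$, and $Q$ has no zeros in $|\zeta|\le1$;
- $Q=1$ for $k$ outside a compact subset of $(0,\infty)$;
- $\deg Q(k,\cdot)<b\theta/p(k/\pi)$.

Let $S(k)$ be the mean of $|Q|^{-2}$ over $|\zeta|=1$. On that circle define

$$W=\frac1{S|Q|^2}=\sum_\ell W_\ell(k)\zeta^\ell,\qquad \Gamma=1+2\sum_{\ell>0}W_\ell\zeta^\ell .$$

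Then $W_0=1$ and $\operatorname{Re}\Gamma=W$. Let $w_N$ be the even extension of $W(k,\zeta_N(k))$.

**Proposition.** *Drive the network (4) with the net input (13) generated by $w_N$, where $T=\theta N$. As $N\to\infty$:*

*(a) $\sup|f|\to0$.*

*(b) If $t_N\ge0$ and $T-t_N\to\infty$, the empirical law of the phases of the firing neurons at time $t_N$ becomes uniform modulo $\pi$ and independent of $k_j$.*

*(c) The empirical law of $(k_j,\ j\bmod b,\ V_j(T))$ converges. In the limit the residue $l$ is uniform and independent of $k$. Given $(k,l)$, the voltage is Lorentzian with half-width $kW(k,\omega^l)$ and center $-k\operatorname{Im}\Gamma(k,\omega^l)$.*

The proof is in Appendix A.

These limits also determine $s$. By (a), neurons in the positive part of $D_\kappa$ rotate freely, up to $o(1)$, on bounded time intervals. Their normalized spike counts therefore converge to those of free neurons with the limiting phases. Neurons in the negative part start below $V=0$ and cannot cross it. By Sec. I B, the other neurons and the remote past contribute arbitrarily little to $s$. In particular,

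$$s(t_N)\to r_0\quad\text{whenever }T-t_N\to\infty ,\tag{16}$$

where $s(0)=r_0$ is used if $t_N$ stays bounded.

*Proof of Theorem 1(ii).* Approximate $\min\{1,\theta/p\}$ from below by a step function with rational values. This gives $b$, finitely many disjoint compact intervals $K_i\subset(0,\infty)$, and integers $0\le m_i\le b$ such that

$$m_i\,p(k/\pi)<b\theta\ \text{ on }K_i,\qquad\sum_i\frac{m_i}b\int_{K_i/\pi}p\,d\nu>\Phi(\theta)-\frac\varepsilon2 .$$

Choose intervals $K_i'$ in the interior of $K_i$ for which the second inequality still holds. Let $\rho(k)\in[0,\rho_*]$ be smooth, supported inside the $K_i$, and equal to $\rho_*<1$ on the $K_i'$. Take

$$Q(k,\zeta)=\prod_{l=1}^{m_i}\big(1-\rho(k)\omega^{-l}\zeta\big)\quad\text{on }K_i,$$

and $Q=1$ elsewhere.

The points $\omega^l$ are distinct, so $S\le C_b/(1-\rho_*)$. For $k\in K_i'$ and $1\le l\le m_i$ we have $|Q(k,\omega^l)|^2\le C_b(1-\rho_*)^2$. Thus $W(k,\omega^l)\to\infty$ uniformly as $\rho_*\to1$.

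A Lorentzian of half-width $kW$ gives mass at most $2R/(\pi kW)$ to $[-R,R]$. Take $R=3/\varepsilon$ and fix $\rho_*$ close to one. By (c), for large $N$ a fraction at least $\Phi(\theta)-\varepsilon$ of all neurons have $k_j\in\bigcup K_i'$ and $|V_j(T)|\ge R$.

The phase of each such neuron is within $k_j/R$ of $\pi\mathbb Z$. By (a), it moves with speed at least $k_j/2$. The neuron therefore spikes within $2/R<\varepsilon$ of $T$.

The existence of $L$ follows from (16). The bounds on $I$ follow from (3) and Sec. I B. ∎

## III. CONCLUSIONS

The exactness of the FREs for all stimuli does not extend to finite networks on times proportional to $N$. For the quantile network, the function $\Phi$ gives the precise size of the volleys that a weak net input can evoke. The failure can be abrupt: the synaptic activity stays close to the macroscopic prediction until a bounded time before the volley.

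These are worst-case statements, since the stimuli are designed from the currents and, when $J\ne0$, from the initial state. We give no rate of convergence in $N$. For $J\neq0$ we need $\tau>0$, because with instantaneous synapses the compensating current would contain Dirac pulses. Two questions remain open: whether the same function $\Phi$ governs randomly drawn currents, and whether a coupled network can reach the full volley under a stimulus that is weak at all times.

## APPENDIX A: PROOF OF THE PROPOSITION

Extend the definitions to $k<0$ by $\zeta_N(-k)=\overline{\zeta_N(k)}$ and $Q(-k,\zeta)=\overline{Q(k,\bar\zeta)}$. We abbreviate $p=p(|k|/\pi)$.

The argument of $\zeta_N$ has derivative $2(N+1)p/b$. Let $u\in C_c^\infty(\mathbb R\setminus0)$ and $\ell\ne0$. Two integrations by parts give

$$\int u\,\zeta_N^\ell\,e^{-2iky}dk=O\big((N+|y|)^{-2}\big),\tag{A1}$$

provided that $y/N$ stays away from the values of $\ell p/b$ on the support of $u$.

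Take any sequence $x_N\in[0,T]$. After passing to a subsequence, $x_N\to x_\infty\in[0,\infty]$ and $x_N/N\to\xi$. It suffices to argue along such subsequences.

### The two-scale limit

Let $\mathcal T$ be the set of finite sums $q=\sum q_\ell(k)\zeta^\ell$ with $q_\ell\in C_c^\infty(\mathbb R\setminus0)$. It is dense in $L^2(\mathbb R\times\mathbb T)$, where the circle $\mathbb T$ has mass one. Put $q^N(k)=q(k,\zeta_N(k))$. By (A1), $\|q^N\|\to\|q\|$.

Write $u_N\rightsquigarrow u$ if $\|u_N-q^N\|\to\|u-q\|$ for every $q\in\mathcal T$. This convergence is linear. To find the limit of uniformly bounded operators it is enough to test them on a dense subset of $\mathcal T$. We need three such limits.

First, $h_N=w_N-1\rightsquigarrow W-1$, and multiplication by $w_N$ converges to multiplication by $W$. This holds because the $W_\ell$ and their derivatives decay exponentially in $|\ell|$.

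Second, the same decay and (A1) give

$$2P_\infty h_N=\Gamma(k,\zeta_N)-1+o(1)$$

in both $L^2$ and $L^\infty$.

Third, $P_{x_N}$ converges to the orthogonal projection

$$\Pi q=P_{x_\infty}q_0+\sum_{\ell>0}\mathbf 1_{\{\ell p<b\xi\}}\,q_\ell\,\zeta^\ell .$$

This is clear for $\ell=0$. For $\ell\ne0$, the level sets of $p$ are discrete, so by density we may assume that $q_\ell$ vanishes near $\{\ell p=b\xi\}$. Split it into a part where $\ell p/b\in(0,\xi)$ and a part where $\ell p/b\notin[0,\xi]$, and apply (A1) to each.

With $\Lambda=\max W$, equation (10) is solved by

$$F_x-1=-\Lambda^{-1}\sum_{n\ge0}\big[P_x(1-w_N/\Lambda)\big]^nP_xh_N .$$

This series converges geometrically, uniformly in $N$ and $x$. Passing to the limit term by term gives $F_{x_N}-1\rightsquigarrow F-1$, where $F$ is the unique solution of

$$F-1\in\operatorname{Ran}\Pi,\qquad\Pi(WF-1)=0 .\tag{A2}$$

Likewise $\hat F_{x_N}-1\rightsquigarrow\hat F-1$, with $\hat F=F+\Pi[(\Gamma-1)F]$.

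For $x_N=T$ the limits are explicit:

$$F^\circ=e^{P_\infty\log S}\,Q,\qquad \hat F^\circ=\Gamma F^\circ,\qquad|F^\circ|^2=1/W .\tag{A3}$$

Indeed, the functions $e^{\pm P_\infty\log S}-1$ lie in the range of $P_\infty$. The degree condition then puts $F^\circ-1$ in the range of $\Pi$. The function $WF^\circ-1=1/\overline{F^\circ}-1$ has no positive powers of $\zeta$, and its constant term has negative spectrum. Hence $\Pi$ annihilates it.

For $\hat F^\circ$, use the identity $(\Gamma-1)Q=2/(S\bar Q)-(\bar\Gamma+1)Q$. It shows that $(\Gamma-1)Q$ contains only the powers $1,\dots,\deg Q$, all of which $\Pi$ keeps.

### The amplitude of the input

The functions $h_NF_{x_N}$ and $kh_NF_{x_N}$ have a fixed compact support and converge in the two-scale sense. Approximate their limits by elements of $\mathcal T$ and insert these in (12). The terms with $\ell\ne0$ tend to zero by (A1), after the same density reduction as above.

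If $x_\infty=\infty$, the term $\ell=0$ tends to zero by the Riemann–Lebesgue lemma. If $x_\infty<\infty$, then $\xi=0$ and $\Pi(W-1)=0$. In that case $F=1$, and the term $\ell=0$ vanishes because $W_0=1$.

Thus $a(x_N)\to0$, and then $a'(x_N)\to0$. The sequence was arbitrary, so (a) follows.

### Values at the neurons

Fix a compact interval $K\subset(0,\infty)$. The points $k_j\in K$ are at least $c/N$ apart. For any smooth $e$, therefore,

$$\frac1N\sum_{k_j\in K}|e(k_j)|^2\le C\big(\|e\|^2+N^{-1}\|e\|\,\|e'\|\big),\tag{A4}$$

with norms in $L^2(K)$.

On $K$, every element of the range of $\Pi$ is a polynomial in $\zeta$ of degree at most $b\theta/\min_Kp$. Approximate $F-1$ there by $q\in\mathcal T$ of the same degree, and put $e=F_{x_N}-1-q^N$. Since $F_{x_N}-1$ has spectrum in $[0,T]$, we have $\limsup\|e'\|/N\le C$. The constant stays bounded as $q$ approaches $F-1$. Hence (A4) can be made arbitrarily small. The same argument applies to $\hat F$.

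We conclude that the matrices $U_{x_N}(k_j)$ are bounded in mean square over $k_j\in K$. They can also be approximated in mean square, as closely as we wish, by continuous functions of $(k_j,\ j\bmod b)$. For $x_N=T$, the approximating columns are $F^\circ(k_j,\omega^j)$ and $i\hat F^\circ(k_j,\omega^j)$.

### Distribution of the phases

By (4) and $a(T)\to0$, the angle in (14) is

$$\alpha_j=k_jT+\sqrt Nk_j^2+\pi/2+o(1).$$

Put $\beta_j=k_jx_N$. We claim that $\alpha_j$ becomes uniform modulo $2\pi$ and independent of $(k_j,\ j\bmod b)$. If $x_N\to\infty$, we claim the same for the pair $(\alpha_j,\beta_j)$ on the torus.

By Weyl's criterion we must estimate sums of $\exp[i\lambda(Ak_j+A'k_j^2)]$ over a residue class and a subinterval of $K$. Here $|A|+|A'|=1$, $\lambda\to\infty$ and $\lambda=O(N)$. We may assume that $(A,A')$ converges.

The limiting function $Ak+A'k^2$ is analytic in the variable $G(k^2)$. It is not affine in that variable, because it is unbounded as $k\to\infty$. Outside arbitrarily small neighborhoods of finitely many points, the second derivative of the exponent in $j$ therefore has modulus comparable to $\lambda/N^2$.

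Van der Corput's test [18, Theorem 2.2] states that if $|\chi''|\asymp\mu$ on an interval of length $n$, then $\sum e^{i\chi(j)}=O(n\mu^{1/2}+\mu^{-1/2})$. Here it gives $O(\lambda^{1/2}+N\lambda^{-1/2})=o(N)$, which proves the claim.

By the preceding subsection, these angles are also asymptotically independent of the matrices $U_{x_N}(k_j)$ and $U_T(k_j)$, whose laws are tight in $SL_2(\mathbb R)$. The factor $e^{-i\beta_j}$ in (14) now gives (b). Equations (15) and (A3) give (c). Finally let $K$ increase to $(0,\infty)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We prepare a signal that emerges faster than the recurrent feedback can cancel it.

### The prepared signal

Take $b>\max p/\theta$ and $Q=1-\rho(k)\zeta$. Here $\rho\in[0,\frac12]$ is smooth and compactly supported in $(0,\infty)$. Then $\Gamma=(1+\rho\zeta)/(1-\rho\zeta)$.

Since $e^{2i\varphi}=(V-ik)/(V+ik)$, part (c) of the Proposition shows that $e^{2i\ell\varphi(T)}$ has mean $(\rho\omega^l)^\ell$ for $\ell\ge1$. The phase density is thus at most three times the uniform one. After averaging over $l$, free neurons with these phases fire at time $T+t$ at the rate

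$$\nu\Big[1+2\sum_{n\ge1}\rho^{nb}\cos2nbkt\Big].$$

If $\rho$ were identically $\frac12$, the population rate would be $r_0+R(t)$, where

$$R(t)=\frac2\pi\sum_{n\ge1}2^{-nb}\int_{\mathbb R}k^2g(k^2)e^{2inbkt}dk .$$

For Lorentzian or Gaussian $g$, shifting the contour gives $|R(t)|\le C_0e^{-\lambda|t|}$ with $\lambda=c_gb$ and $c_g>0$. Also $R$ is continuous and $R(0)>0$.

Let $\sigma$ be the bounded solution of $\tau\dot\sigma=R-\sigma$. Then $|\sigma(t)|\le C_0e^{\lambda t}$ for $t\le0$, and $\sigma(t_1)\ne0$ for some $t_1\le0$.

Let $s^0$ be the synaptic variable under the net input of the Proposition. Given $\varepsilon'>0$, take $\rho=\frac12$ on a sufficiently large compact set. The argument leading to (16), applied also when $T-t_N$ stays bounded, gives for large $N$

$$\sup_{-T\le t\le0}|s^0(T+t)-r_0-\sigma(t)|\le\varepsilon'/2 .\tag{B1}$$

### Switching off the stimulus

Realize this net input until time $T-L$, and then set $I=0$. For $-L\le t\le0$ put

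$$y(t)=|s(T+t)-r_0|,\qquad m(t)=|J|\int_{-L}^ty .$$

Thus $m$ is the integral of $|f|$ since the switch. It is bounded uniformly in $N$ by Sec. I B. We claim that, uniformly in $t$,

$$|s-s^0|(T+t)\le C_1m(t)+o(1),\tag{B2}$$

with $C_1$ depending only on $g$ and $\tau$.

The phase of a firing neuron differs from free rotation by at most $m/k$. Its spike count since $T-L$ therefore changes by at most the number of multiples of $\pi$ within $m/k$ of the free phase. The limiting phase density is bounded, so the mean change is at most $Cm\int p\,\nu^{-1}d\nu+o(1)$. This integral is finite. Integration by parts against the synaptic kernel transfers the bound to $s$.

A quiescent neuron must pass from $-\sqrt{|\eta|}/2$ to $0$ before it fires, which requires $|\eta|\le4m^2$. By (5) with $\kappa=1$, these neurons contribute at most $C\min\{1,m^2\}(1+m)+o(1)\le C'm+o(1)$.

In both cases the neurons outside $D_\kappa$ are removed as in Sec. I B, and then $\kappa\to0$. The network that defines $s^0$ is itself free up to $o(1)$ on this interval. This proves (B2).

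Put $\mu=C_1|J|$ and fix $b$ so large that $\lambda\ge2\mu$. This fixes $\sigma$, $C_0$ and $t_1$ independently of $\varepsilon$. Choose $L>|t_1|$ with $2|J|C_0e^{-\lambda L}<\varepsilon$. Then choose $\varepsilon'\le|\sigma(t_1)|/2$ with $\varepsilon'e^{\mu L}\le C_0e^{-\lambda L}$.

By (B1) and part (a), $|I|\le\varepsilon$ for large $N$. By (B1) and (B2),

$$\big|\,y(t)-|\sigma(t)|\,\big|\le\varepsilon'+\mu\int_{-L}^ty .$$

Gronwall's inequality gives $y(t)\le3C_0e^{\lambda t}$. With $y_*=\sup y$, the same inequality at $t_1$ gives

$$\frac{|\sigma(t_1)|}2\le y_*+\mu\int_{-\infty}^0\min\{y_*,3C_0e^{\lambda t}\}\,dt .$$

The right side tends to zero with $y_*$ and does not otherwise depend on $\varepsilon$ or $N$. Hence $y_*\ge c>0$. ∎

## APPENDIX C: RESULTS FOR ARBITRARY CURRENTS

We prove Theorem 3. Call the neurons with rates in $[\varepsilon,1/\varepsilon]$ *targets*.

Let $\vartheta\ge0$ be an even Schwartz function with integral one and spectrum in $[-1,1]$. Given $\delta\in(0,1)$, choose $D$ with $\int_{-D}^D\vartheta\ge1-\delta$. For $X\ge N$, let $\Omega$ be the union of the intervals of radius $D/X$ around the points $\pm k_j$ of the targets. Define

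$$1/w=1-(1-\delta)\,\mathbf 1_\Omega*\vartheta_X,\qquad\vartheta_X(k)=X\vartheta(Xk).$$

Then $1\le w\le1/\delta$, and $1/w(k_j)\le2\delta$ for every target.

Since $h\le\delta^{-1}\mathbf 1_\Omega*\vartheta_X$ and $|\Omega|\le4DN/X$, we have

$$\int(1+k^2)(h+h^2)\,dk\le C_{\varepsilon,\delta}N/X .$$

Also $\|F_x-1\|\le\|h\|$, because $w\ge1$. Equation (12) therefore gives

$$\sup|a'-a^2|\le C_{\varepsilon,\delta}\,N/X .\tag{C1}$$

Put $F^\circ=\exp(-P_\infty\log w)$, so that $|F^\circ|^2=1/w$. The function $F^\circ-1$ has positive spectrum, and $wF^\circ-1=1/\overline{F^\circ}-1$ has negative spectrum. Moreover $F^\circ=w^{-1}/\overline{F^\circ}$ has no spectrum beyond $X$. By uniqueness in (10), $F_x=F^\circ$ for all $x\ge X$. In particular $a(X)=0$ and $|F_X(k_j)|^2\le2\delta$.

Apply $f=0$ for a time $t_0$ chosen uniformly in $[0,1/\varepsilon]$. Then apply the input (13) of duration $X$, and put $T=t_0+X$. Each target has period at most $1/\varepsilon$, so its phase at $t_0$ has density at most twice the uniform one. By (15), the probability that $|V_j(T)|\le3/\varepsilon$ is at most $C\delta/\varepsilon^2$.

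Choose $\delta$ so that this probability is at most $\varepsilon$. For some $t_0$, all but a fraction $\varepsilon$ of the targets then have $|V_j(T)|>3/\varepsilon$.

Finally take $X$ to be a multiple of $N$ large enough that (C1) is at most $\varepsilon^2$. The phase of each target then moves with speed at least $k_j/2$. As in Sec. II D, the targets with $|V_j(T)|>3/\varepsilon$ spike within $2\varepsilon/3$ of $T$. ∎

## References

[1] E. Montbrió, D. Pazó, and A. Roxin, "Macroscopic description for networks of spiking neurons," Phys. Rev. X **5**, 021028 (2015).

[2] E. Ott and T. M. Antonsen, "Low dimensional behavior of large systems of globally coupled oscillators," Chaos **18**, 037113 (2008).

[3] T. B. Luke, E. Barreto, and P. So, "Complete classification of the macroscopic behavior of a heterogeneous network of theta neurons," Neural Comput. **25**, 3207 (2013).

[4] M. A. Buice and C. C. Chow, "Dynamic finite size effects in spiking neural networks," PLoS Comput. Biol. **9**, e1002872 (2013).

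[5] V. Klinshov and S. Kirillov, "Shot noise in next-generation neural mass models," arXiv:2205.01984.

[6] S. Yu. Kirillov, O. A. Goryunov, J. Zhu, and V. V. Klinshov, "Shot noise generated by subpopulations of neural networks," arXiv:2605.16982.

[7] R. L. Dobrushin, "Vlasov equations," Funct. Anal. Appl. **13**, 115 (1979).

[8] E. Caglioti and F. Rousset, "Quasi-stationary states for particle systems in the mean-field limit," J. Stat. Phys. **129**, 241 (2007).

[9] J.-S. Li, I. Dasanayake, and J. Ruths, "Control and synchronization of neuron ensembles," IEEE Trans. Autom. Control **58**, 1919 (2013).

[10] G. B. Ermentrout and N. Kopell, "Parabolic bursting in an excitable system coupled with a slow oscillation," SIAM J. Appl. Math. **46**, 233 (1986).

[11] F. Wegner, "Bounds on the density of states in disordered systems," Z. Phys. B **44**, 9 (1981).

[12] M. G. Krein, "Continuous analogues of propositions on polynomials orthogonal on the unit circle," Dokl. Akad. Nauk SSSR **105**, 637 (1955).

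[13] S. A. Denisov, "Continuous analogs of polynomials orthogonal on the unit circle and Krein systems," Int. Math. Res. Surv. **2006**, 54517.

[14] C. L. Epstein, "Minimum energy pulse synthesis via the inverse scattering transform," J. Magn. Reson. **167**, 185 (2004).

[15] G. Allaire, "Homogenization and two-scale convergence," SIAM J. Math. Anal. **23**, 1482 (1992); the notion is due to G. Nguetseng, ibid. **20**, 608 (1989).

[16] F. Devalle, A. Roxin, and E. Montbrió, "Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks," PLoS Comput. Biol. **13**, e1005881 (2017).

[17] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," Acta Math. **117**, 37 (1967).

[18] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums* (Cambridge University Press, 1991).
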